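# The Period Needed for Approximate Time-Averaged Cooperation of Controllable Agents Depends on the Degree of the Network, Not on Its Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** In distributed model predictive control (MPC) for dynamic cooperation, all agents plan trajectories with a common period $T$ that is fixed in advance. We study how large $T$ has to be. The agents are heterogeneous, nonlinear and individually constrained, and each can be steered between any two of its states in $\tau$ steps. The goal consists of bounds on the time averages of continuous pairwise costs, which take values in $[0,1]$ and need not be convex. Each agent appears in at most $\Delta\ge2$ of these costs. We prove that if any trajectory achieves the goal, then for all $\varepsilon\in(0,1]$ and $T\ge315\,\tau\varepsilon^{-3}\ln\Delta$, a $T$-periodic trajectory meets every bound up to $\varepsilon$. The number of agents does not enter. The trajectory is generated by an MPC scheme that solves weighted, generally non-convex, network-wide problems to optimality. On lattices, problems of bounded size give tolerance $2\varepsilon$. For $\varepsilon\le1/60$ and $\Delta\ge\varepsilon^{-6}$, an example shows that the bound on the period is optimal up to a constant factor.

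**Keywords:** Predictive control, multi-agent systems, periodic operation, scalability, nonlinear systems

## 1. Introduction

Many cooperative tasks cannot be completed at rest. Robots may have to meet several neighbours in turn, and machines may have to alternate in using a shared resource. Such tasks are commonly addressed with periodic trajectories, which have a finite description and can therefore be optimised and communicated. The period determines both the size of each agent's plan and the set of tasks that can be solved. This approach scales only if the required period does not grow with the number of agents.

Köhler et al. (2023) propose a distributed MPC scheme in which each agent optimises and shares an artificial $T$-periodic reference, building on Limon et al. (2016). Köhler et al. (2025) treat coupling constraints and more general objectives by solving a network-wide problem in every step. Han et al. (2026) reduce the communication by generating the references with a periodic exosystem. All of these works take the period as given. For the convex, shift-invariant goals of Köhler et al. (2023), the average of all shifts of a cooperative output trajectory is a constant cooperative output trajectory. Goals that force the outputs to move are thus non-convex, and for them it is unclear which periods admit a solution.

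Two classical ideas give a first answer for goals on time averages, as they occur in economic MPC (Angeli et al., 2012). Segments of a trajectory of a controllable system can be joined into a periodic one (cf. Sigmund, 1974). Moreover, $O(\varepsilon^{-2}\ln M)$ random samples reproduce $M$ averages up to $\varepsilon$ (Althöfer, 1994; Lipton and Young, 1994). For $m$ agents, this yields a period of order $\tau\varepsilon^{-3}\ln(m\Delta)$, the best general bound we know to follow from earlier work. If the agents acted independently, the local lemma (Erdős and Lovász, 1975) would remove $m$. Cooperating agents, however, may be correlated across the whole network.

In this work, we remove the dependence on $m$ for every graph. For agents that are controllable in $\tau$ steps, a period of order $\tau\varepsilon^{-3}\ln\Delta$ suffices to meet achievable bounds on pairwise time averages up to $\varepsilon$, on all edges at once (Theorem 2). This order is necessary if $\varepsilon\le1/60$ and $\Delta\ge\varepsilon^{-6}$ (Theorem 3). We also obtain a sampling theorem that is independent of the network size (Corollary 2). It extends the result, with a longer period, to hard coupling constraints for agents with safe equilibria (Corollary 3).

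The scheme assigns each edge a price, which is updated by multiplicative weights (see Arora et al., 2012). The usual analysis bounds the sum of all prices and so introduces $\ln m$. We instead bound the largest eigenvalue of the matrix of prices, which is initially at most $\Delta$. The key observation is that an optimal plan cannot be improved by replanning any subset of the agents. A level-set argument, as in the proof of Cheeger's inequality (Dodziuk, 1984), turns this into a bound on the growth of the eigenvalue.

### 1.1 Notation

We write $\mathbb I_{a:b}=\{a,\dots,b\}$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. For a symmetric matrix $A$, the largest eigenvalue is $\bar\lambda(A)$. If $A$ has non-negative entries, then $\bar\lambda(A)$ equals its spectral norm and is the maximum of $v^\top Av$ over unit vectors $v\ge0$.

## 2. Multi-agent system

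The agents $i\in\mathcal V=\mathbb I_{1:m}$ evolve according to
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t)),\tag{1}$$
with continuous $f_i$ and $h_i$. A trajectory is *feasible* if all of its state-input pairs lie in a given compact set $\mathcal Z_i$. Let $\mathcal X_i$ be the projection of $\mathcal Z_i$ onto the state, and let $\mathcal X=\prod_i\mathcal X_i$.

**Assumption 1.** There is $\tau\in\mathbb N$ such that, for all $i\in\mathcal V$ and $x,x'\in\mathcal X_i$, a feasible trajectory leads from $x$ to $x'$ in exactly $\tau$ steps.

In particular, each state in $\mathcal X_i$ has a feasible successor in $\mathcal X_i$. Hence any two states can be joined in any number of steps that is at least $\tau$.

The goal is specified on an undirected graph $(\mathcal V,\mathcal E)$ without loops. Parallel edges are allowed, and at most $\Delta\ge2$ edges meet at any agent. An edge $e$ between $i$ and $j$ carries a continuous cost $c_e(y_i,y_j)\in[0,1]$, abbreviated to $c_e(y)$, and a level $b_e\in[0,1]$.

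**Definition 1.** The goal is *achievable* if some feasible infinite trajectory satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{s=0}^{t-1}c_e(y(s))\le b_e\qquad\text{for all }e\in\mathcal E.\tag{2}$$
The *cooperation set* $\mathcal Y_T^{\mathrm c}(\varepsilon)$ consists of the outputs of all feasible trajectories with $T$-periodic states and inputs that satisfy
$$\frac1T\sum_{t=0}^{T-1}c_e(y(t))\le b_e+\varepsilon\qquad\text{for all }e\in\mathcal E.$$

The trajectory in (2) may be aperiodic, and it is not known to the agents. Two-sided bounds are modelled by parallel edges with costs $c_e$ and $1-c_e$. A requirement on one agent, such as an energy budget, is a cost that ignores one argument.

## 3. MPC scheme

Fix $\varepsilon\in(0,1]$ and define
$$\beta=\varepsilon/20,\qquad N=\lceil4\tau/\varepsilon\rceil,\qquad K=\lfloor T/N\rfloor-1,$$
where $T\ge2N$. A period consists of $K$ blocks of length $N$ and a return phase, whose length satisfies $N\le T-KN<2N$.

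Let $\mathcal U_i(x_i)$ be the set of feasible input sequences of length $N$ that steer agent $i$ from $x_i$ to a state in $\mathcal X_i$. Let $\mathcal U(x)=\prod_i\mathcal U_i(x_i)$. For $u\in\mathcal U(x)$ with predicted outputs $y^u(\cdot)$, the *excess* on edge $e$ is
$$g_e(x,u)=\frac1N\sum_{l=0}^{N-1}c_e(y^u(l))-b_e-\frac\tau N(1-b_e).$$
It depends only on the two agents of $e$. Its values lie in a subinterval of $[-1,1]$ of length one.

For each block, we fix a partition of the agents into *coalitions*. An edge is *active* if both of its agents belong to the same coalition, and $\mathcal E_k$ is the set of active edges in block $k$. Let $\eta\ge0$ be such that each edge is inactive in at most $\eta K$ blocks. A single coalition is always possible and gives $\eta=0$.

Finally, let $\mathcal B_i(R)$ be the set of agents within $R$ edges of agent $i$. Choose an integer $R\ge1$ with
$$|\mathcal B_i(R)|\le\exp(2\beta^2R)\qquad\text{for all }i\in\mathcal V.\tag{3}$$
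On any graph, $R\ge\ln(m)/(2\beta^2)$ is sufficient.

Each edge has a price $a_e(k)>0$. The symmetric matrix $A(k)$ has zero diagonal, and $A_{ij}(k)$ is the sum of the prices of the edges between $i$ and $j$.

**Algorithm 1.** Set $a_e(0)=1$ for all $e$. At each time $kN$ with $k\in\mathbb I_{0:K-1}$:

1. Let $\Lambda_k=\Delta\exp((6k+1)\beta^2)$. Starting from $\varphi=0$, perform the update $\varphi\leftarrow\mathbf 1+A(k)\varphi/\Lambda_k$ a total of $R$ times. For each edge $e$ between $i$ and $j$, set $w_e=a_e(k)\varphi_i\varphi_j$.
2. Compute and apply a minimiser $u^*$ of
$$\min_{u\in\mathcal U(x(kN))}\ \sum_{e\in\mathcal E_k}w_e\,g_e(x(kN),u).\tag{4}$$
3. Set $\gamma_e(k)=g_e(x(kN),u^*)$ if $e\in\mathcal E_k$, and $\gamma_e(k)=0$ otherwise. Update $a_e(k+1)=a_e(k)(1+\beta\gamma_e(k))$.

From time $KN$, each agent steers to $x_i(T)=x_i(0)$. Afterwards, it repeats the inputs of the first period.

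**Remark 1.** Step 1 takes $R$ rounds of communication between neighbours, and (4) decouples across coalitions. With a single coalition, (4) is a network-wide problem, as in Köhler et al. (2025). It is non-convex in general, and we make no claim about the effort of solving it. Corollary 1 gives a case in which coalitions of bounded size suffice.

## 4. Analysis of the closed loop

We begin with feasibility, which does not depend on the goal.

**Theorem 1.** Let Assumption 1 hold and let $x(0)\in\mathcal X$. Then Algorithm 1 is well defined, and its closed loop is feasible and $T$-periodic.

*Proof.* For $x\in\mathcal X$, the set $\mathcal U(x)$ is non-empty and compact, so (4) has a minimiser. The state at the end of the block is again in $\mathcal X$. The prices stay positive since $|\beta\gamma_e(k)|<1$. The return is possible since $T-KN\ge\tau$. Because $x(T)=x(0)$, repeating the inputs repeats the trajectory. ∎

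The next lemma is the only step towards Theorem 2 that uses the trajectory in (2).

**Lemma 1.** Let Assumption 1 hold and let the goal be achievable. For all $x\in\mathcal X$ and all weights $\omega_e\ge0$, there is $u\in\mathcal U(x)$ with $\sum_e\omega_eg_e(x,u)\le0$.

*Proof.* Divide the trajectory in (2) into consecutive windows of length $N-\tau$, and let $\delta>0$. By (2), the sum of $\sum_e\omega_e(c_e(y(s))-b_e)$ over some window is at most $\delta$.

Steer all agents in $\tau$ steps to the initial state of this window, and then follow it. During the first $\tau$ steps, $c_e-b_e\le1-b_e$. The resulting $u\in\mathcal U(x)$ therefore satisfies $N\sum_e\omega_eg_e(x,u)\le\delta$. Since $\delta$ is arbitrary, the minimum over the compact set $\mathcal U(x)$ is non-positive. ∎

For $S\subseteq\mathcal V$, let $\mathcal E(S)$ contain the edges with both agents in $S$, and let $\partial S$ contain those with exactly one. Optimality in (4) bounds the excess inside any set by the weight of its boundary.

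**Lemma 2.** Under the assumptions of Lemma 1, the quantities of each block satisfy
$$\sum_{e\in\mathcal E(S)}w_e\gamma_e\le\sum_{e\in\partial S}w_e\qquad\text{for all }S\subseteq\mathcal V.\tag{5}$$

*Proof.* Apply Lemma 1 with $\omega_e=w_e$ on $\mathcal E_k\cap\mathcal E(S)$ and $\omega_e=0$ elsewhere. Let the agents in $S$ use the resulting inputs, and let all others keep $u^*$. This candidate is feasible because $\mathcal U(x)$ is a product.

Compare its cost in (4) with that of $u^*$. The contribution of the active edges inside $S$ changes from $\sum_{\mathcal E(S)}w_e\gamma_e$ to a non-positive number. The contribution of each active edge in $\partial S$ increases by at most $w_e$. All other contributions are unchanged. The total change is non-negative by optimality, which gives (5). ∎

We next establish the property of $\varphi$ for which Step 1 is designed.

**Lemma 3.** If $\bar\lambda(A(k))\le\Delta\exp(6k\beta^2)$, then Step 1 yields $\varphi\ge\mathbf 1$ and $A(k)\varphi\le\Lambda_k\varphi$.

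*Proof.* The matrix $M=A(k)/\Lambda_k$ is non-negative and has norm at most $\exp(-\beta^2)$. Step 1 gives $\varphi=\sum_{s=0}^{R-1}M^s\mathbf 1\ge\mathbf 1$, and hence
$$M\varphi=\varphi-\mathbf 1+M^R\mathbf 1.$$
Row $i$ of $M^R$ is supported on $\mathcal B_i(R)$ and has Euclidean norm at most $\exp(-\beta^2R)$. By the Cauchy–Schwarz inequality and (3), its entries sum to at most one. Thus $M\varphi\le\varphi$. ∎

The following lemma is the main step. Individual prices may grow by a factor $1+\beta$, but the bound on the eigenvalue grows only at second order in $\beta$.

**Lemma 4.** Let $A$ be the matrix of prices $a_e>0$. Let $\varphi>0$ satisfy $A\varphi\le\Lambda\varphi$, and put $w_e=a_e\varphi_i\varphi_j$. Suppose that the numbers $\gamma_e\in[-1,1]$ satisfy (5), and let $0<\beta\le1/20$. Then the matrix $A^+$ of the prices $a_e(1+\beta\gamma_e)$ satisfies
$$\bar\lambda(A^+)\le(1+5\beta^2)\Lambda.$$

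*Proof.* Let $v\ge0$ be a unit vector and write $v_i=\varphi_i\psi_i$. For an edge $e$ between $i$ and $j$, define
$$r_e=\min\{\psi_i,\psi_j\},\qquad s_e=\max\{\psi_i,\psi_j\},\qquad d_e=s_e-r_e.$$
Consider the sets $S_\theta=\{i\mid\psi_i^2>\theta\}$ for $\theta\ge0$. We have $e\in\mathcal E(S_\theta)$ exactly if $\theta<r_e^2$, and $e\in\partial S_\theta$ exactly if $r_e^2\le\theta<s_e^2$. Integrating (5) over $\theta$ therefore gives
$$\sum_ew_e\gamma_er_e^2\le\sum_ew_e(s_e^2-r_e^2)=\sum_ew_e(2r_ed_e+d_e^2).$$
Since $\gamma_er_es_e\le\gamma_er_e^2+r_ed_e$, it follows that
$$\sum_ew_e\gamma_er_es_e\le\sum_ew_e(3r_ed_e+d_e^2).$$
Using $2r_es_e=r_e^2+s_e^2-d_e^2$, we obtain
$$\begin{aligned}v^\top A^+v&=2\sum_ew_e(1+\beta\gamma_e)r_es_e\\&\le\sum_ew_e\left(r_e^2+s_e^2+6\beta r_ed_e-(1-2\beta)d_e^2\right).\end{aligned}$$
Maximising the last two terms over $d_e$ shows that
$$6\beta r_ed_e-(1-2\beta)d_e^2\le\frac{9\beta^2r_e^2}{1-2\beta}\le10\beta^2r_e^2\le5\beta^2(r_e^2+s_e^2).$$
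Finally,
$$\sum_ew_e(r_e^2+s_e^2)=\sum_i\psi_i^2\varphi_i(A\varphi)_i\le\Lambda\sum_iv_i^2=\Lambda.$$
Hence $v^\top A^+v\le(1+5\beta^2)\Lambda$. As $A^+$ is non-negative, this proves the claim. ∎

We can now prove the main result.

**Theorem 2.** Let Assumption 1 hold, let the goal be achievable, and let $\varepsilon\in(0,1]$. For every $x(0)\in\mathcal X$ and every integer
$$T\ge315\,\frac{\tau\ln\Delta}{\varepsilon^3},\tag{6}$$
the closed-loop output of Algorithm 1 lies in $\mathcal Y_T^{\mathrm c}(\varepsilon+\eta)$. In particular, $\mathcal Y_T^{\mathrm c}(\varepsilon)$ is non-empty, whatever the number of agents.

*Proof.* The row sums of $A(0)$ are at most $\Delta$, so $\bar\lambda(A(0))\le\Delta$. If $\bar\lambda(A(k))\le\Delta\exp(6k\beta^2)$, then Lemmas 2–4 give
$$\bar\lambda(A(k+1))\le(1+5\beta^2)\Lambda_k\le\Delta\exp(6(k+1)\beta^2).$$
The bound thus holds up to $k=K$. No entry of a matrix exceeds its spectral norm, so every edge satisfies
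$$\prod_{k=0}^{K-1}(1+\beta\gamma_e(k))=a_e(K)\le\Delta\exp(6K\beta^2).$$
Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\frac1K\sum_{k=0}^{K-1}\gamma_e(k)\le\frac{\ln\Delta}{\beta K}+7\beta.\tag{7}$$

If $e$ is active in block $k$, the mean of $c_e-b_e$ over this block is at most $\gamma_e(k)+\tau/N$. In the other blocks and in the return phase, $c_e-b_e\le1$. With $KN\le T<KN+2N$, this yields
$$\frac1T\sum_{t=0}^{T-1}c_e(y(t))-b_e\le\frac{\ln\Delta}{\beta K}+7\beta+\frac\tau N+\frac2K+\eta.$$
From $N\le5\tau/\varepsilon$ and (6), we get
$$K\ge63\varepsilon^{-2}\ln\Delta-2\ge60\varepsilon^{-2}\ln\Delta.$$
The first four terms are therefore at most $\varepsilon/3$, $7\varepsilon/20$, $\varepsilon/4$ and $\varepsilon/20$. Their sum is less than $\varepsilon$. A single coalition gives the last claim. ∎

**Remark 2.** If the tightened levels $b_e-\varepsilon$ are achievable, Theorem 2 gives a periodic trajectory that meets the original levels exactly.

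For networks embedded in space, the size of the computations is also independent of $m$. We use the shifting technique of Hochbaum and Maass (1985).

**Corollary 1.** In the setting of Theorem 2, let the agents be assigned distinct sites in $\mathbb Z^3$ such that neighbours are at distance at most $\ell\in\mathbb N$ in the maximum norm. Then Algorithm 1 yields an output in $\mathcal Y_T^{\mathrm c}(2\varepsilon)$ with $R$ and all coalition sizes bounded in terms of $\ell$ and $\varepsilon$ only.

*Proof.* Since $|\mathcal B_i(R)|\le(2\ell R+1)^3$, condition (3) holds for some $R$ that depends only on $\ell$ and $\varepsilon$. Let $q=\lceil6/\varepsilon\rceil$. In block $k$, form the coalitions from the grid of cubes of side $q\ell$, shifted by $k\ell$ in each coordinate. Each coalition has at most $(q\ell)^3$ members.

In a given coordinate, the grid separates the two ends of an edge for at most one residue of $k$ modulo $q$. Hence we may take $\eta=3/q+3/K\le\varepsilon$. ∎

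Without the dynamics, the same argument gives a sampling theorem for pairwise averages.

**Corollary 2.** Let $\xi$ be a random element of a product $\prod_i\Omega_i$ of finite sets, with an arbitrary joint distribution. For each edge $e$ between $i$ and $j$, let $c_e:\Omega_i\times\Omega_j\to[0,1]$. If $\varepsilon\in(0,1]$ and $K\ge31\varepsilon^{-2}\ln(2\Delta)$, there are $\xi^1,\dots,\xi^K\in\prod_i\Omega_i$ with
$$\left|\frac1K\sum_{k=1}^Kc_e(\xi^k)-\mathbb E\,c_e(\xi)\right|\le\varepsilon\qquad\text{for all }e\in\mathcal E.$$

*Proof.* Replace each edge by two edges with the excesses $\pm(c_e-\mathbb E\,c_e(\xi))$. Run Steps 1–3 with a single coalition, degree bound $2\Delta$ and decision set $\prod_i\Omega_i$. The conclusion of Lemma 1 holds because every weighted sum of excesses has expectation zero. Lemmas 2–4 and (7) then apply unchanged. The right-hand side of (7) is at most $20\varepsilon/31+7\varepsilon/20<\varepsilon$. ∎

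The points $\xi^k$ need not lie in the support of $\xi$. They may combine different samples in different parts of the network. Such combinations can violate coupling constraints, for example collision avoidance, but this can be repaired if the agents have safe positions.

**Corollary 3.** Impose constraints $(y_i(t),y_j(t))\in\mathcal C_e$ on the edges, and suppose the following.

1. Each agent has a feasible equilibrium at which its coupling constraints hold for all outputs of its neighbours.
2. Some feasible trajectory satisfies (2) and the coupling constraints.
3. Each state of this trajectory can be reached from the joint equilibrium in $\tau$ steps, and steered back in $\tau$ steps, without violating any constraint.

Then there is an absolute constant $C$ such that, for $\varepsilon\in(0,1]$ and $T\ge C\tau\Delta^2\varepsilon^{-3}\ln\Delta$, some element of $\mathcal Y_T^{\mathrm c}(\varepsilon)$ satisfies the coupling constraints at all times.

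*Proof.* Here, take $N=\lceil8\tau/\varepsilon\rceil$ and $K=\lfloor T/N\rfloor$. Divide the given trajectory into windows of length $N-2\tau$. Keep a sufficiently long initial sequence of windows, so that each $c_e$ has mean at most $b_e+\varepsilon/4$ over it. Extend each window to a loop of length $N$ through the joint equilibrium. For a uniformly chosen loop, the expected mean of $c_e$ is at most $b_e+\varepsilon/2$.

Let $\Omega_i$ be the set of loops of agent $i$. Give each edge two functions: the mean of $c_e$ over the loop, and the indicator that $\mathcal C_e$ is violated during the loop. The latter has expectation zero. Apply Corollary 2 with degree $2\Delta$ and accuracy $\varepsilon'=\varepsilon/(8\Delta+4)$. For large $C$, the number $K$ is sufficient.

In each of the resulting $K$ blocks, let every agent involved in a violation stay at its equilibrium instead. All constraints then hold. For a given edge, this changes at most $2\Delta\varepsilon'K$ blocks. Concatenate the blocks, and spend the remaining $T-KN<N$ steps at the equilibrium. The mean of $c_e$ is at most
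$$b_e+\varepsilon/2+(2\Delta+1)\varepsilon'+1/K\le b_e+\varepsilon.\qquad∎$$

## 5. Example: Prescribed correlations

We show that the order of (6) cannot be improved, even for integrators. The counting argument follows the idea of Larsen and Nelson (2017), with an additional step that accounts for the cost of switching.

**Theorem 3.** Let $\tau\in\mathbb N$, let $0<\varepsilon\le1/60$, and let $\Delta\ge\varepsilon^{-6}$ be an integer. There is a system of linear agents with box constraints that satisfies Assumption 1, together with an achievable goal of degree at most $\Delta$, such that $\mathcal Y_T^{\mathrm c}(\varepsilon)$ is empty for all
$$T\le T_0=4\cdot10^{-6}\,\tau\varepsilon^{-3}\ln\Delta.$$

*Proof.* Let $p=\lceil\log_2(6/\varepsilon)\rceil$, $n'=\lfloor(\Delta-1)/p\rfloor$ and $n=pn'$. Let $\nu$ be the largest odd integer not exceeding $(60\varepsilon)^{-2}$. Since $p\le1/\varepsilon$ and $n'\ge\Delta/(2p)$, we have
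$$\nu\ge\tfrac13(60\varepsilon)^{-2},\qquad n'/\nu\ge\sqrt\Delta,\qquad\kappa:=\frac1{2\sqrt\nu}\ge30\varepsilon.\tag{8}$$

*Construction.* There are $n$ left and $n$ right agents, each with
$$x(t+1)=x(t)+u(t),\qquad x\in[-1,1]^p,\qquad\|u\|_\infty\le2/\tau,\qquad y=(x,u).$$
Assumption 1 holds. Let $\rho(x)=\max_\alpha(1-|x_\alpha|)$, where $\alpha\in\mathbb I_{1:p}$. Join the two sides by a perfect matching. Each matching edge has level zero. Its cost is the maximum of $\rho(x)$ and $\tau\|u\|_\infty/2$ over both of its agents.

Divide the left agents into groups $L_1,\dots,L_p$ of size $n'$. An *instance* is a choice of a $\nu$-element set $S_{j\alpha}\subseteq L_\alpha$ for each right agent $j$ and each $\alpha$. Join every $i\in L_\alpha$ to every right agent $j$ by a further edge:

- If $i\in S_{j\alpha}$, the cost is $(1-x_{i,1}x_{j,\alpha})/2$ and the level is $(1-\kappa)/2$.
- Otherwise, the cost is $(1+x_{i,1}x_{j,\alpha})/2$ and the level is $1/2$.

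The degree is $n+1\le\Delta$.

*Achievability.* For $\sigma\in\{-1,1\}^n$, place left agent $i$ at $\sigma_i\mathbf 1$. Set $x_{j,\alpha}$ to the sign of $Z=\sum_{i\in S_{j\alpha}}\sigma_i$. For uniform $\sigma$, the mean of $x_{i,1}x_{j,\alpha}$ is zero if $i\notin S_{j\alpha}$. Otherwise, symmetry and Hölder's inequality show that it equals
$$\frac{\mathbb E|Z|}\nu\ge\frac{(\mathbb EZ^2)^{3/2}}{\nu(\mathbb EZ^4)^{1/2}}\ge\frac1{\sqrt{3\nu}}\ge\kappa.$$
Visit all these configurations in repeated sweeps, resting for $l$ steps at each one during the $l$-th sweep. The fraction of time spent in transfers tends to zero, so (2) holds for every instance.

*Encoding.* Suppose that every instance has a trajectory in $\mathcal Y_T^{\mathrm c}(\varepsilon)$ for some $T\le T_0$. Over one period, each agent then satisfies
$$\sum_t\|u(t)\|_\infty\le2\varepsilon T/\tau,\qquad\sum_t\rho(x(t))\le\varepsilon T.$$
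Call $t\in\mathbb I_{0:T-1}$ *settled* if $\rho(x(t))\le1/2$. Such times exist. Let $z(t)$ be the sign vector of $x$ at the latest settled time not after $t$, or at the first settled time if there is none.

Each change of $z$ requires some coordinate of $x$ to move by at least one. Thus $z$ has at most $J=\lfloor2\varepsilon T_0/\tau\rfloor+1$ constant pieces. Moreover, $\|x(t)-z(t)\|_\infty\le4\rho(x(t))$ at all times.

Rescale the period to $[0,1)$ and view $x$ and $z$ as step functions. Round the jump times of $z$ down to multiples of $1/G$, where $G=\lceil J/\varepsilon\rceil$. This changes $z$ on a set of measure at most $\varepsilon$. The result $\hat z$ therefore satisfies $\int_0^1\|x-\hat z\|_\infty\le6\varepsilon$. The number of possible functions $\hat z$ is at most
$$2^{pJ}\binom{G+J-1}J\le2^{pJ}(6/\varepsilon)^J\le2^{2pJ}.$$

*Counting.* For $i\in L_\alpha$, the mean of $x_{i,1}x_{j,\alpha}$ is at least $\kappa-2\varepsilon$ if $i\in S_{j\alpha}$, and at most $2\varepsilon$ otherwise. Replacing $x$ by $\hat z$ changes it by at most $12\varepsilon$. By (8), the new mean is at least $16\varepsilon$ in the first case and at most $14\varepsilon$ in the second. The functions $\hat z$ of the $2n$ agents thus determine the instance, so
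$$2^{4npJ}\ge\binom{n'}\nu^{np}\ge\Delta^{\nu np/2}.$$
Hence $J\ge(\nu/8)\log_2\Delta\ge2$, and consequently
$$2\varepsilon T_0/\tau\ge J-1\ge(\nu/16)\log_2\Delta.$$
With (8), this gives $T_0\ge\tau\log_2(\Delta)/(345600\,\varepsilon^3)$. This contradicts the definition of $T_0$, because $345600\ln2<250000$. ∎

**Remark 3.** The power $\varepsilon^{-3}$ is needed up to logarithms already for degree three. Given a small $\varepsilon$, take the example of Theorem 3 with degree $\Delta_0=\lceil\varepsilon^{-6}\rceil$ and tolerance $\varepsilon_0=(2D+1)\varepsilon$, where $D=\lceil\log_2\Delta_0\rceil$. Replace each agent by a binary tree of copies of depth $D$, whose edges have cost $\|x-x'\|_\infty/2$ and level zero. Attach the matching edge to the root and the other edges to distinct leaves.

The goal remains achievable. With tolerance $\varepsilon$, each leaf has mean distance at most $2D\varepsilon$ from its root. The roots then solve the original instance with tolerance $\varepsilon_0$. Thus $T\ge c\,\tau\varepsilon^{-3}/\ln^2(1/\varepsilon)$ with an absolute constant $c>0$.

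**Remark 4.** A positive tolerance is necessary for a period that is independent of $m$. Consider a path of $m\ge2$ agents with $x_i(t+1)=u_i(t)$, $\mathcal Z_i=\{0,1\}^2$ and $y_i=(x_i,u_i)$. Require that agent 1 changes its state in every step, and that agent $i+1$ changes its state exactly when agent $i$ goes from 1 to 0. Use the indicators of violation as edge costs, with level zero, and include the rule for agent 1 in the first edge. Then $\tau=1$ and $\Delta=2$. The agents form a binary counter, so $\mathcal Y_T^{\mathrm c}(0)$ is non-empty exactly if $2^m$ divides $T$.

## 6. Conclusion

For agents that are controllable in $\tau$ steps, every achievable goal on time averages of bounded pairwise costs can be met up to $\varepsilon$ with a period of order $\tau\varepsilon^{-3}\ln\Delta$. No convexity is needed, and the order is optimal for $\varepsilon\le1/60$ and $\Delta\ge\varepsilon^{-6}$. The period can therefore be chosen from bounds on local quantities. It remains sufficient when agents are added, provided these bounds still hold and the goal stays achievable. It remains open whether the factor $\Delta^2$ in Corollary 3 is necessary, and what the exact order is for fixed $\Delta$ as $\varepsilon\to0$.

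## References

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 339–355.

Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Autom. Control*, 57(7), 1615–1626.

Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.*, 8, 121–164.

Dodziuk, J. (1984). Difference equations, isoperimetric inequality and transience of certain random walks. *Trans. Amer. Math. Soc.*, 284(2), 787–794.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 609–627. North-Holland.

Han, S., Hou, B., and Ong, C.J. (2026). Output consensus on periodic references for constrained multi-agent systems under a switching network. arXiv:2601.03767.

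Hochbaum, D.S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1), 130–136.

Köhler, M., Müller, M.A., and Allgöwer, F. (2023). Distributed model predictive control for periodic cooperation of multi-agent systems. *IFAC-PapersOnLine*, 56(2).

Köhler, M., Müller, M.A., and Allgöwer, F. (2025). Distributed model predictive control for dynamic cooperation of multi-agent systems. arXiv:2504.00225.

Larsen, K.G. and Nelson, J. (2017). Optimality of the Johnson–Lindenstrauss lemma. In *Proc. 58th IEEE FOCS*, 633–638.

Limon, D., Pereira, M., Muñoz de la Peña, D., Alamo, T., Jones, C.N., and Zeilinger, M.N. (2016). MPC for tracking periodic references. *IEEE Trans. Autom. Control*, 61(4), 1123–1128.

Lipton, R.J. and Young, N.E. (1994). Simple strategies for large zero-sum games with applications to complexity theory. In *Proc. 26th ACM STOC*, 734–740.

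Sigmund, K. (1974). On dynamical systems with the specification property. *Trans. Amer. Math. Soc.*, 190, 285–299.
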